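# Troubleshooting with Cost Clusters: Exact Approximation Thresholds under Bounded Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-fault troubleshooting with cost clusters, a repair action can be tried only after a path to it has been opened in an acyclic graph. Suppose that paths contain at most $D$ clusters and that every action can be reached for at most $c$ times its own cost. For every fixed $D$ and rational $c>0$, with arbitrary fault probabilities, we determine the approximation threshold exactly. Every smaller ratio is *NP*-hard, and every larger ratio is achieved in deterministic polynomial time. For $D=1$ the threshold is $4-(1+o(1))(288/c)^{1/3}$ as $c\to\infty$. With no bound on $D$ it is $1+c$.

## 1 Introduction

A technician who repairs a machine pays both for repair attempts and for the disassembly that makes them possible. Langseth and Jensen (2001) modeled the second kind of expense by *cost clusters*. The expected cost of repair can be minimized in polynomial time when the clusters form a tree (Ottosen and Jensen, 2010). Ottosen (2012) asked about acyclic directed graphs.

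Lín (2012) proved that ratio $3-\epsilon$ is then *NP*-hard. His reduction places one layer of clusters of cost $c=n+1$ above $n$ unit-cost actions, and he remarks that a larger $c$ would bring the bound closer to 4. The extended version reaches $4-\epsilon$ in this way (Lín, 2013). For one layer, a greedy algorithm achieves ratio 4 (Happach and Schulz, 2020).

In these hard instances, access is unboundedly more expensive than repair. When access is free, sorting the actions is optimal. We determine what happens between the two extremes. Section 2 describes the model and related work. Section 3 gives the reductions and an algorithm showing that they cannot be improved.

**Our Contribution.** An instance has *depth* at most $D$ if no path contains more than $D$ clusters. It has *overhead* at most $c$ if the cheapest way to reach each action costs at most $c$ times the action itself. Put

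$$d_1=1,\qquad d_{j+1}=1-e^{-d_j},$$

and, for $0<\theta\le c$,

$$z(q)=\sqrt{1+\min\{\theta/q,\,c\}},\qquad I(\theta)=\int_0^1 z(q)\,dq .$$

Integration gives

$$I(\theta)=\sqrt{1+\theta}+\theta\left(\operatorname{arsinh}\theta^{-1/2}-\operatorname{arsinh}c^{-1/2}\right).\tag{1}$$

We prove that, for fixed $D$ and rational $c>0$, the approximation threshold is

$$\boxed{\ \rho_D(c)=\max_{0<\theta\le c}\ \frac{I(\theta)^2}{1+d_D\,\theta}\ }\tag{2}$$

Ratio $\rho_D(c)-\epsilon$ is *NP*-hard (Theorem 2), and ratio $\rho_D(c)+\epsilon$ is attainable (Theorem 3). If depth is unrestricted, the threshold is $1+c$ (Corollary 1). Some rounded values follow.

| | $c=1$ | $c=10$ | $c=100$ | $c=1000$ |
|---|---|---|---|---|
| $D=1$ | 1.27 | 1.99 | 2.83 | 3.40 |
| $D=2$ | 1.40 | 2.60 | 4.10 | 5.17 |
| any depth | 2 | 11 | 101 | 1001 |

Taking $\theta=6$ shows that $\rho_1(200)>3$. Thus factor 3 is already hard with one layer and constant overhead.

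Our hard instances have unit action costs. Unlike Lín's, they have unequal fault probabilities and unequal cluster costs. The overhead restricts only the cheapest access to each action, so a shared cluster may cost more than $c$.

## 2 Troubleshooting Models and Schedules

Exactly one fault is present. Each fault has its own action, which fixes it with certainty, and there are no questions.

**Cost Clusters.** We use an acyclic directed graph whose nodes are clusters and actions, with all actions being sinks. Node $v$ has rational cost $b_v\ge0$. Action $a$ succeeds with rational probability $p_a$. We assume $p_a>0$, since the other actions can be left to the end. Ratios are unaffected by scaling, so we also allow *weights* $p_a$ that do not sum to one.

A *schedule* is a sequence of nodes that contains every action, and in which every non-source is preceded by at least one of its parents. Repeated nodes can always be deleted. We speak of cost as time, and call the total cost of a schedule its *length*. For a given schedule, let

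- $C_a$ be the time at which action $a$ is completed,
- $u(T)$ be the weight of the actions not completed by time $T$,
- $r_v$, the *level* of $v$, be the weight of the actions at or after $v$.

The expected cost of repair is

$$ECR=\sum_a p_aC_a=\int_0^\infty u(T)\,dT=\sum_v b_vr_v ,\tag{3}$$

and its minimum is denoted by $opt$.

This is the problem *TSCC* of Lín (2012) in different notation. An action stored in a cluster becomes a child of that cluster. Conversely, an action with several parents can be stored alone in a cluster of cost zero. As in Lín's reduction, such a private bottom cluster is regarded as part of the action. Every other cluster counts towards depth and overhead. In particular, our instances of depth one have bipartite cluster graphs.

**Bounded Overhead.** For each action $a$, fix a cheapest path from a source to $a$, called its *cheap path*. With overhead at most $c$, the clusters on it cost at most $cb_a$ in total.

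Sort the actions by non-decreasing $b_a/p_a$, and let $r^0_a$ be their levels in this order. The order is optimal when clusters are free (Smith, 1956), so

$$\sum_a b_ar^0_a\le opt .\tag{4}$$

Inserting the cheap path before each action therefore gives ratio $1+c$.

**Example 1.** The greedy algorithm repeatedly adds a feasible set of nodes with the best ratio of weight to cost. For small $c$ it does not attain the threshold.

Take unit-cost actions with weights $p_i=(1+c)^{-i}$, $i=1,\dots,n$. Each has its own parent of cost $c$, and all share another parent of cost $2c$. Suppose that action $i$ is the first one remaining. Using its own parent gives ratio $p_i/(1+c)$. Using the shared parent with $j$ actions gives weight at most $p_i(j+c)/(1+c)$ at cost $j+2c$, which is worse. Hence greedy never opens the shared parent.

As $n\to\infty$, the normalized greedy cost tends to $(1+c)^2/c$. The cost of opening the shared parent first tends to $2c+(1+c)/c$. The quotient is $1+c-O(c^2)$, whereas $\rho_1(c)=1+c/e+O(c^2)$ by Corollary 2.

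**Related Problems.** In scheduling, our model is known as weighted completion time with OR-precedence constraints (Happach and Schulz, 2020). Minimizing length instead of $ECR$ gives Directed Steiner Tree. Its lower bounds (Halperin and Krauthgamer, 2003; Azar et al., 2026) place no bound on overhead. Nutov and Shalom (2018) study facility location with a bounded ratio of opening cost to service cost. We know of no earlier threshold for a sequencing objective under such a restriction.

Our reductions use the covering gap of Feige (1998) and the copies weighted by $i^{-2}$ of Feige et al. (2004). Trading coverage against a fixed-price alternative comes from Guha and Khuller (1999). Layered compositions of covering instances appear in Halperin and Krauthgamer (2003) and Krishnaswamy and Sviridenko (2012).

Our algorithm rounds on a tree as Garg et al. (2000) do. The recursion for $d_j$ also occurs in multi-level facility location (Byrka and Rybicki, 2012). Spreading a fractional solution over several phases follows the kernel rounding of Bansal et al. (2021), although we rescale levels rather than times. The final decomposition is a shifting argument of the kind used by Sitters (2014).

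## 3 Hardness of Approximation

A polynomial $\rho$-approximation algorithm runs in polynomial time and always returns a schedule with $ECR\le\rho\cdot opt$. Throughout, the integer $D\ge1$ and the rational $c>0$ are constants.

**Definition 1** (*TSCC*$(D,c)$)**.** Input: An instance as in Section 2, with depth at most $D$ and overhead at most $c$.
Objective: Find a schedule of minimum $ECR$.

### 3.1 Reductions

**Definition 2** (Label Cover)**.** Input: A bipartite graph $(V_1,V_2,E)$ that is regular on each side, alphabets $\Sigma_1,\Sigma_2$, and a map $\phi_{uv}:\Sigma_1\to\Sigma_2$ for each edge $uv$.
Objective: Label each $V_i$ from $\Sigma_i$ so as to satisfy as many edges as possible. An edge $uv$ is satisfied if $\phi_{uv}$ sends the label of $u$ to the label of $v$.

**Theorem 1** (Arora et al. (1998); Raz (1998); see Feige (1998) for regularity)**.** *For every $\gamma>0$ there is a polynomial-time map from 3SAT formulas to Label Cover instances whose degrees and alphabet sizes depend only on $\gamma$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\gamma$ of them.*

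The first lemma is essentially due to Feige (1998) and Feige et al. (2004). We include a proof because we need the constant $F$.

**Lemma 1.** *For every $\epsilon>0$ there are a constant $F$ and a polynomial-time map from formulas to set systems with an integer $k$, such that each element lies in at most $F$ sets and:*

- *if the formula is satisfiable, some $k$ sets cover all elements;*
- *otherwise, for every $j\ge0$, any $j$ sets leave at least a fraction $e^{-j/k}-\epsilon$ of the elements uncovered.*

*Proof.* Apply Theorem 1, and let $s$ be a large integer. The elements are the tuples $(v,u_1,\dots,u_s,f)$, where $v\in V_2$, each $u_i$ is a neighbor of $v$, and $f:\Sigma_2\to\{1,\dots,s\}$. For $u\in V_1$ and $\sigma\in\Sigma_1$, the set $S_{u,\sigma}$ contains this element if $u=u_i$ and $f(\phi_{uv}(\sigma))=i$ for some $i$. Put $k=|V_1|$ and $F=s|\Sigma_1|$.

A labeling that satisfies all edges selects $k$ sets. They cover every element: take $i$ to be the value of $f$ on the label of $v$.

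Now let the formula be unsatisfiable, and choose $xk$ sets. We may assume $x\le\ln(1/\epsilon)$. Let $A_u$ be the list of those $\sigma$ for which $S_{u,\sigma}$ is chosen. For a random $(v,u_1,\dots,u_s)$, the sum $X=\sum_i|A_{u_i}|$ has mean $sx$. Given an integer $\ell$, call the tuple *bad* if $X>\ell$ or if two of the $s$ projected lists $\phi_{u_iv}(A_{u_i})$ intersect.

Fix two positions. The probability that both lists have size at most $\ell$ and their projections intersect is at most $\ell^2\gamma$. To see this, label each $u$ at random from its list. Independently, label each $v$ by projecting a random entry from the list of a random neighbor. Use arbitrary labels where a list is empty. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the probability in question.

Thus a tuple is bad with probability at most $sx/\ell+s^2\ell^2\gamma$. For any other tuple, being uncovered forbids one value of $f$ at each of at most $X$ symbols. By Jensen's inequality, the uncovered fraction is at least

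$$(1-1/s)^{sx}-sx/\ell-s^2\ell^2\gamma .$$

Choosing first $s$, then $\ell$, then $\gamma$ makes this at least $e^{-x}-\epsilon$. □

A *network* is an acyclic graph of clusters together with terminals, each of which has a set of parent clusters. A set of clusters is *feasible* if each of its non-sources has a parent in the set. It *reaches* a terminal if it contains a parent of that terminal.

**Lemma 2.** *For all $D\ge1$, $d'>d_D$ and $\epsilon>0$ there is a polynomial-time map from formulas to networks of depth at most $D$ such that:*

- *if the formula is satisfiable, a feasible set of cost at most 1 reaches all terminals;*
- *otherwise every feasible set of cost $x$ misses at least a fraction $e^{-d'x}-\epsilon$ of the terminals.*

*Proof.* For $D=1$, use Lemma 1 with a cluster of cost $1/k$ for each set.

For the step from $D$ to $D+1$, write $d=d_D$ and let $d'>d_{D+1}$. The tangent at $y=1$ gives $1-e^{-dy}\le A+A'y$, where $A,A'>0$ and $A+A'=d_{D+1}$. Take $\zeta>0$ with $2\zeta<d'-d_{D+1}$. There is a rational $\alpha\in(0,1)$ such that, for all $y\ge0$,

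$$1-e^{-(d+\zeta)y}+\zeta\le(A+\zeta)+(A'+\zeta)y\le d'\big(\alpha+(1-\alpha)y\big).\tag{5}$$

From the same formula, build the set system of Lemma 1 with error $\epsilon$, and an *inner* network of depth $D$ with parameters $d+\zeta$ and $\zeta$. For each set $S$, create a source of cost $\alpha/k$. Below it, put a copy of the inner clusters with costs multiplied by $(1-\alpha)/k$. The sources of this copy become children of $S$.

The new terminals are the tuples $(o,\tau_1,\dots,\tau_F)$, where $o$ is an element and the $\tau_i$ are inner terminals. If $S$ is the $i$-th set containing $o$, the parents of $\tau_i$ in the copy below $S$ become parents of the tuple. Since $F$ is constant, the network has polynomial size.

If the formula is satisfiable, open $k$ covering sets and an inner solution below each. This reaches all terminals at cost at most 1.

Otherwise, consider a feasible set of cost $x$. For an opened $S$, let $y_S$ be the unscaled cost spent below it, and let $f_S$ be the fraction of inner terminals reached there. Put $f_S=0$ if $S$ is not opened. The induction hypothesis and (5) give

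$$\frac1k\sum_S f_S\le\frac{d'}k\sum_{S\text{ opened}}\big(\alpha+(1-\alpha)y_S\big)=d'x .$$

The fraction of missed terminals is the average over $o$ of $\prod_{S\ni o}(1-f_S)$. This equals the expected uncovered fraction when each $S$ is chosen independently with probability $f_S$. By Lemma 1 and Jensen's inequality, it is at least $e^{-d'x}-\epsilon$. □

**Theorem 2.** *Unless* P=NP, *there is no polynomial $(\rho_D(c)-\epsilon)$-approximation algorithm for* TSCC$(D,c)$*, for any $\epsilon>0$. This remains true when all actions have unit cost.*

*Proof.* Choose rationals $\theta\in(0,c]$ and $d'>d_D$ such that $I=I(\theta)$ satisfies $I^2/(1+d'\theta)>\rho_D(c)-\epsilon$. Let $N$ be a large constant. Take the network of Lemma 2 with error $1/N$, and let $n$ be its number of terminals.

Form $N$ disjoint copies and multiply their cluster costs by $d'\theta n$. Turn each terminal of copy $i$ into a unit-cost action of weight $1/(i^2n)$. Give each action one extra parent, a source of cost $c$ with no other child. The result is an instance of *TSCC*$(D,c)$. From now on we measure time in units of $n$.

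If the formula is satisfiable, each copy can be finished in time $1+d'\theta$. Taking the copies in order gives

$$opt\le\sum_{i=1}^N\frac{i(1+d'\theta)}{i^2}\le(1+d'\theta)(1+\ln N).\tag{6}$$

Suppose that it is unsatisfiable. Fix a schedule and consider the nodes completed by time $T$. In copy $i$, let $q_i$ be the fraction of actions not completed, and let $\theta x_i$ be the cost of the completed network clusters. These clusters miss at least a fraction $e^{-x_i}-1/N$ of the terminals. Any missed action that has been completed needed its extra parent. So the time spent on the copy is at least

$$1-q_i+\theta x_i+c\max\{e^{-x_i}-q_i,0\}-\frac cN\ \ge\ \int_{q_i}^1z(q)^2\,dq-\frac cN .$$

The inequality uses $\theta x_i=\int_{e^{-x_i}}^1(\theta/q)\,dq$. Since $u(T)=\sum_iq_i/i^2$, for every $s>0$ we obtain

$$T+c+s^2u(T)\ge\int_0^1\sum_{i=1}^N\min\{z(q)^2,\ s^2/i^2\}\,dq .$$

We have $\int_0^\infty\min\{z^2,s^2/t^2\}\,dt=2sz$. Comparing the sum with the integral over $[1,N+1]$ shows that it is at least $2sz-z^2-s^2/N$. As $z^2\le1+c$,

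$$T+2c+1+s^2\big(u(T)+1/N\big)\ge2sI .$$

The choice $s=(T+2c+1)/I$ yields

$$u(T)\ge\frac{I^2}{T+2c+1}-\frac1N .$$

Integrating over $0\le T\le N$ gives

$$opt\ge I^2\ln\frac N{2c+1}-1.\tag{7}$$

The quotient of the bounds (7) and (6) tends to $I^2/(1+d'\theta)$. For a large constant $N$, an algorithm with ratio $\rho_D(c)-\epsilon$ would therefore decide *3SAT*. □

**Corollary 1.** *With overhead at most $c$ and unrestricted depth, ratio $1+c$ is achievable in polynomial time, and no smaller constant is achievable unless* P=NP.

*Proof.* The algorithm follows from (4). Taking $\theta=c$ in (2) gives $\rho_D(c)\ge(1+c)/(1+d_Dc)$. The sequence $d_D$ decreases to 0, the only fixed point of $1-e^{-d}$. Now apply Theorem 2. □

### 3.2 A Matching Algorithm

Write $\rho=\rho_D(c)$. For a given instance, let $P$ be the total weight and $B$ the total cost of the actions. We first obtain a guarantee with a small additive error and then remove that error.

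**Lemma 3.** *For $\eta>0$, any schedule can be converted in polynomial time into one of length at most $(1+c)(1+1/\eta)B$, while its ECR grows by a factor of at most $1+\eta$.*

*Proof.* Keep the longest initial segment of length at most $(1+c)B/\eta$, and append the missing actions with their cheap paths. An appended action was originally completed after time $(1+c)B/\eta$. It is now completed by $1+\eta$ times that value. □

The next lemma connects the algorithm with the lower bound. At the maximizer of (2), the losses on clusters and on actions become equal.

**Lemma 4.** *For every $\eta>0$ there are an integer $L$ and positive rationals $h,\lambda,w_1,\dots,w_{L+1}$ with $h<1-e^{-\lambda d_D}$ and all $w_\ell\le\rho+\eta$, such that*

$$\sum_{\ell=1}^{L+1}\frac{g_\ell}{w_\ell}\le1,\qquad
\lambda\sum_{\ell=1}^{L}w_\ell\le\rho+\eta,\qquad
\sum_{\ell=1}^{L+1}g_\ell w_\ell+c\,g_{L+1}w_{L+1}\le\rho+\eta .\tag{8}$$

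*Here $g_\ell=h(1-h)^{\ell-1}$ for $\ell\le L$, and $g_{L+1}=(1-h)^L$.*

*Proof.* Write $d=d_D$ and $q_0=\theta/c$. The derivative

$$I'(\theta)=\int_{q_0}^1\frac{dq}{2qz(q)}$$

tends to infinity as $\theta\to0$ and vanishes at $\theta=c$. So the maximum in (2) is attained at an interior point $\theta$, where $2I'=dI/(1+d\theta)$. Fix this $\theta$. The function $z$ is constant on $(0,q_0]$, and writing $z=z^2/z$ gives

$$I=\int_0^1\frac{dq}{z(q)}+\frac{cq_0}{z(q_0)}+2\theta I' .$$

Hence $w(q)=I/z(q)$ satisfies

$$\int_0^1\frac{dq}{w(q)}=1,\qquad
\frac1d\int_{q_0}^1\frac{w(q)}q\,dq=\rho,\qquad
\int_0^1w(q)\,dq+cq_0w(q_0)=\rho .\tag{9}$$

Moreover, $w\le I/\sqrt{1+\theta}\le\rho$, because $I\ge\sqrt{1+\theta}$ and $d\le1$.

Let $h\to0$ through rationals. Choose rational $\lambda=(1+o(1))h/d$ with $h<1-e^{-\lambda d}$, and put $L=\lceil\ln(1/q_0)/h\rceil$ and $w_\ell=w((1-h)^{\ell-1})$. Then $g_{L+1}\to q_0$, and the left sides of (8) converge, as Riemann sums, to those of (9). Fix a small $h$, multiply the $w_\ell$ by a factor slightly above one, and round them up to nearby rationals. □

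**Lemma 5.** *For all fixed rationals $\eta,\beta>0$, a deterministic polynomial-time algorithm for* TSCC$(D,c)$ *finds a schedule with*

$$ECR\le(1+\eta)^3(\rho+2\eta)\,opt+\beta PB .$$

*Proof.* Normalize $P=1$. We may assume $B>0$, since otherwise the cheap paths give cost zero. Take the constants of Lemma 4 and a rational $\bar\rho\in[\rho+\eta,\rho+2\eta]$. We will use only

$$d_1=1,\qquad d_{j+1}\le1-e^{-d_j},\qquad h\le1-e^{-\lambda d_D},$$

so we may replace $d_2,\dots,d_D$ by slightly smaller rationals. A large integer $m$, and then a small rational $\delta>0$, will be chosen independently of the instance. A *label* is one of the numbers $1/m,2/m,\dots,1$.

*Step 1: a linear program.* A *guess* is a set $H$ of at most $(D+1)/\delta$ nodes $v$ with labels $t_v$. Each non-source in $H$ must have a parent in $H$ whose label is at least its own. There are polynomially many guesses.

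Given $H$, a *route* of an action $a\notin H$ is a directed path ending at $a$, with non-increasing labels on its nodes. Its first node must be a source, or have a parent in $H$ with at least as large a label. We pad every route to exactly $D+1$ nodes by inserting dummies just before $a$. These are specific to $a$, carry its label and cost nothing.

The prefixes of routes form a tree of polynomial size. Its root is the empty prefix $\emptyset$, and its leaves are the routes. For a nonempty prefix $\nu$, let $b_\nu$ and $t_\nu$ be the cost and label of its last node. For a route $\omega$ of $a$, put $p_\omega=p_a$.

There is a variable $x_\nu\ge0$ for each prefix. Let $y_a(\nu)$ be the sum of $x_\omega$ over the routes of $a$ that extend or equal $\nu$. We minimize

$$\Lambda=\sum_{v\in H}b_vt_v+\sum_{\nu\ne\emptyset}b_\nu t_\nu x_\nu$$

subject to:

1. $x_\emptyset=1$, and $y_a(\emptyset)=1$ for every action $a\notin H$;
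2. $y_a(\nu)\le x_\nu$, and $x_\mu\le x_\nu$ whenever $\mu$ is a child of $\nu$;
3. $\sum_{a\notin H}p_ay_a(\nu)\le\delta x_\nu$ for every $\nu\ne\emptyset$;
4. $\sum_{a\in H:\,t_a\le t}p_a+\sum_{\omega:\,t_\omega\le t}p_\omega x_\omega\le t$ for every label $t$, and hence for every real $t\ge0$.

We solve the program for every guess and keep the best solution. We claim that

$$\Lambda\le(1+\eta)\,opt+(1+c)(1+1/\eta)B/m.\tag{10}$$

Apply Lemma 3 to an optimal schedule, and drop any clusters after its last action. Label each node by its level, rounded up to a multiple of $1/m$. By (3), $\sum_vb_vt_v$ is at most the right side of (10).

Assign to each scheduled non-source one parent that precedes it. This gives a forest. Let $H$ consist of the nodes whose subtrees have weight above $\delta$. The set $H$ is closed under taking ancestors. It has at most $(D+1)/\delta$ members, because each action lies in at most $D+1$ subtrees. For each action outside $H$, take as its route the part of its forest path outside $H$. Set $x=1$ on $\emptyset$ and on all prefixes of these routes, and $x=0$ elsewhere.

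Constraints 1–3 hold by construction. The actions of level at most $t$ have total weight at most $t$, which gives constraint 4. Each node is paid for at most once, so (10) follows.

Return to the solution that we kept, and discard the prefixes with $x_\nu=0$. Constraint 3 at the leaves shows that $p_a\le\delta$ for all $a\notin H$.

*Step 2: sampling routes.* A prefix of $D+1-j$ nodes has *height* $j$. For $1\le j\le D$, we define a random *call* at a prefix $\nu$ of height $j$. It offers at most one route to each action, and it offers each route $\omega$ below $\nu$ with probability exactly

$$d_j\,x_\omega/x_\nu .\tag{11}$$

At height 1, each action independently selects at most one of its routes below $\nu$, choosing $\omega$ with probability $x_\omega/x_\nu$. This is possible by constraint 2. The selected routes are the offers.

Let $M$ be $\lceil\lambda\rceil$ times the number of prefixes. A call at height $j+1$ makes $M$ independent *draws*. A draw picks a child $\mu$ with probability $x_\mu/(Mx_\nu)$ and makes a fresh call at $\mu$. With the remaining probability it does nothing.

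Consider an action $a$ with $f=y_a(\nu)/x_\nu\in(0,1]$. The probability that some draw makes it an offer is

$$1-(1-d_jf/M)^M\ge1-e^{-d_jf}\ge(1-e^{-d_j})f\ge d_{j+1}f .$$

Given this event, its first offer is $\omega$ with probability $x_\omega/y_a(\nu)$. The call passes this first offer on or discards it, using an independent coin that makes the overall probability of an offer exactly $d_{j+1}f$. This establishes (11).

A *phase* does the same at the root, except that each of its $M$ draws picks $\mu$ with probability $\lambda x_\mu/M$. Each action $a\notin H$ then receives some offer with probability at least $1-e^{-\lambda d_D}\ge h$. A coin belonging to $a$ reduces this probability to exactly $h$. Thus a phase offers $\omega$ with probability $hx_\omega$. The expected number of calls that it makes at a prefix $\nu$ of height $1,\dots,D$ is $\lambda x_\nu$.

Run $L$ independent phases. Each action outside $H$ accepts its offer from the earliest phase that makes one. An action without any offer is assigned to phase $L+1$, and independently selects its route $\omega$ with probability $x_\omega$. In all cases,

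$$\Pr(a\text{ has phase }\ell\text{ and route }\omega)=g_\ell x_\omega .\tag{12}$$

*Step 3: the schedule.* We make a list of nodes, possibly with repetitions. Each entry has a *stamp*, which is its intended level.

- Each $v\in H$ is listed with stamp $\bar\rho t_v$.
- Each call at $\nu$ in phase $\ell\le L$ lists the last node of $\nu$ with stamp $w_\ell t_\nu$, unless that node is a dummy.
- An action with phase $\ell$ and route $\omega$ is listed with stamp $w_\ell t_\omega$. If $\ell=L+1$, the clusters of its cheap path are listed with the same stamp.

Labels do not increase along routes, and $w_\ell\le\bar\rho$. So each listed non-source has a listed parent with at least as large a stamp. Sorting by non-increasing stamp, with ties broken topologically, gives a schedule.

Let $Y$ be the sum of cost times stamp over all entries. Let $U(s)$ be the weight of the actions with stamp at most $s$. An entry with stamp $s$ has level at most $U(s)$.

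The second inequality of (8) bounds the expected contribution of the calls to $Y$. The third, with (12), bounds that of the actions and their cheap paths. Hence

$$\mathbb E\,Y\le\bar\rho\Lambda.\tag{13}$$

An action $a\in H$ has stamp at least $w_\ell t_a$ for every $\ell$. So (12), constraint 4 and the first inequality of (8) give

$$\mathbb E\,U(s)\le\sum_{\ell=1}^{L+1}g_\ell\,\frac s{w_\ell}\le s.\tag{14}$$

*Step 4: the variance.* For a call at $\nu$, let $X_\nu$ be the total weight of the routes selected at height 1 within it, counted with multiplicity. Constraint 3 gives

$$\mathbb EX_\nu=\sum_ap_ay_a(\nu)/x_\nu\le\delta .$$

We claim that $\mathbb EX_\nu^2\le(j+1)\delta\,\mathbb EX_\nu$ at height $j$. At height 1, independence and $p_a\le\delta$ give $\operatorname{Var}X_\nu\le\delta\,\mathbb EX_\nu$. At height $j>1$, independence of the draws and induction give

$$\operatorname{Var}X_\nu\le\sum_{\mu\text{ child of }\nu}\frac{x_\mu}{x_\nu}\,\mathbb EX_\mu^2\le j\delta\,\mathbb EX_\nu .$$

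Adding $(\mathbb EX_\nu)^2\le\delta\,\mathbb EX_\nu$ proves the claim.

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $U$ is a function of independent variables, and $U_i$ is any function of all but the $i$-th, then $\operatorname{Var}U\le\sum_i\mathbb E(U-U_i)^2$.

Our variables are of two kinds. The first kind is one of the $LM$ draws at the root, together with all the randomness below it. Replacing a draw that picked $\mu$ by an empty draw changes $U(s)$ by at most $X_\mu$. The second kind consists of the root coins of one action $a$ and its selection for phase $L+1$. Omitting the contribution of $a$ changes $U(s)$ by at most $p_a$. Therefore

$$\operatorname{Var}U(s)\le L\lambda\sum_{\mu\text{ child of }\emptyset}x_\mu\,\mathbb EX_\mu^2+\sum_{a\notin H}p_a^2\le\big(L\lambda(D+1)+1\big)\delta.\tag{15}$$

*Step 5: a deterministic outcome.* The possible stamps form a finite set of positive numbers that depends neither on $\delta$ nor on the instance. Summing over this set, define

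$$\Psi=\frac Y{(1+\eta)\bar\rho\Lambda}+\sum_s\frac{(U(s)-\mathbb EU(s))^2}{(\eta s)^2}.$$

By (13) and (15), $\mathbb E\Psi\le1$ when $\delta$ is small enough. In any outcome with $\Psi\le1$ we have $Y\le(1+\eta)\bar\rho\Lambda$ and, by (14), $U(s)\le(1+\eta)s$ for every stamp. Formula (3) then gives

$$ECR\le(1+\eta)Y\le(1+\eta)^2\bar\rho\Lambda .$$

Together with (10), this is the required bound for large $m$.

Such an outcome is found by the method of conditional expectations. The experiment has polynomially many choices, each with polynomially many values. Fix the draws from the top down, then the selections, then the coins.

The conditional expectation of $\Psi$ depends only on the expected numbers of calls and on the joint laws of the outcomes of at most two actions. The former are computed top-down. For the latter, fix two actions. For each position in the tree of draws, and each prefix that may be called there, compute the joint law of their two offers. This is done bottom-up, scanning the $M$ draws in order and recording the first offer to each action. Phases are combined in the same way. There are polynomially many states, and since $D$ is constant, all probabilities are rationals of polynomial length. □

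**Theorem 3.** *For every fixed $\epsilon>0$,* TSCC$(D,c)$ *has a deterministic polynomial $(\rho_D(c)+\epsilon)$-approximation algorithm.*

*Proof.* Normalize $P=1$. Put action $a$ in class $i$ if $2^{-i-1}<r^0_a\le2^{-i}$, with $r^0_a$ as in (4). Let $K$ be a large integer. For an offset $\xi\in\{0,\dots,K-1\}$, merge the classes into *groups* $\{i_0,\dots,i_0+K-1\}$, where $i_0\equiv\xi\pmod K$.

For such a group $G$, put $R_G=2^{-i_0-K}$. Its weight $P_G$ is at most $2^KR_G$, and all later groups together weigh at most $R_G$. Let $B_G$ be the total cost of its actions.

Fix an action $a$ of class $i$. As $\xi$ varies, the value $R_G$ of its group runs through $2^{-i-1},\dots,2^{-i-K}$. The average is at most $2r^0_a/K$. By (4), the offset that minimizes $\sum_GR_GB_G$ satisfies

$$\sum_GR_GB_G\le\frac2K\,opt .\tag{16}$$

Use this offset. For each nonempty group, form an instance with all the clusters and only the actions of that group. Let $opt_G$ be its optimum, with the original weights. Restricting an optimal schedule to each group shows that $\sum_Gopt_G\le opt$.

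Apply Lemma 5 with $\beta=2^{-K}$ to each group, so that its additive error is at most $R_GB_G$. Then apply Lemma 3, and concatenate the schedules in the order of the groups. The schedule of $G$ delays weight at most $R_G$ by at most $(1+c)(1+1/\eta)B_G$. By (16),

$$ECR\le(1+\eta)^4(\rho+2\eta)\,opt+\frac2K\Big(1+\eta+(1+c)(1+1/\eta)\Big)opt .$$

Choose $\eta$ small and then $K$ large. □

**Corollary 2.** *As $c\to0$, the threshold is $\rho_D(c)=1+e^{-d_D}c+O(c^2)$. For depth one it is below 4 for every $c$, and*

$$\rho_1(c)=4-(1+o(1))(288/c)^{1/3}\qquad(c\to\infty).$$

*Proof.* For small $c$, the expression maximized in (2) is $1+\theta(1-d_D+\ln(c/\theta))+O(c^2)$, uniformly in $\theta$. The middle term is largest at $\theta=ce^{-d_D}$, where it equals $\theta$.

For $D=1$, put $V=I(\theta)/\sqrt{1+\theta}$, so that $\rho_1(c)=\max_\theta V^2$. By (1),

$$2-V=\left(1-\frac{\theta\operatorname{arsinh}\theta^{-1/2}}{\sqrt{1+\theta}}\right)+\frac{\theta\operatorname{arsinh}c^{-1/2}}{\sqrt{1+\theta}} .$$

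Both terms are positive, and the first stays away from zero while $\theta$ is bounded. As $\theta,c\to\infty$, their sum is $(1+o(1))\big(\frac2{3\theta}+\sqrt{\theta/c}\big)$. The last bracket has minimum $(9/(2c))^{1/3}$, at $\theta=(16c/9)^{1/3}$. Finally, $4-V^2=(4+o(1))(2-V)$ as $V\to2$. □

## 4 Summary and Future Work

Formula (2) gives the approximation threshold of troubleshooting with cost clusters for every fixed depth and overhead. With one layer of clusters, the known factor 4 is approached at rate $c^{-1/3}$ and is not reached at any finite overhead. With unrestricted depth, no polynomial algorithm has a better constant guarantee than sorting the actions and using their cheap paths, unless *P=NP*.

The algorithm serves to show that the lower bound is exact. Its running time has an exponent that depends on $D$, $c$ and $\epsilon$, and we do not propose it for practical use. Example 1 shows that the usual greedy rule cannot replace it. It remains open whether a fast combinatorial algorithm attains the threshold, even at depth one.
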